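\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\I}{\mathcal{I}}

\title{A short proof that one-step polishing is efficient\\ in generalised linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lumley's theorem says that one Fisher scoring step, started from a fit to $N^{\frac12+\delta}$ of $N$ observations, is efficient in a generalised linear model. This note proves it for any link from one inequality and one identity. The inequality holds because each observation depends on the coefficients only through its linear predictor, so that a supremum over a ball reduces to a supremum along the coordinate axes. The same calculation handles both of Lumley's estimators, the starting value and the full maximum likelihood estimator. An example settles how the moment assumption should be read when the link is not canonical.
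\end{abstract}

\section{Introduction}

Generalised linear models are convenient to fit because each observation depends on the regression coefficients through a single number. The same fact can simplify their asymptotic theory. \citet{lumley} proposed computing the maximum likelihood estimator $\tilde\beta$ on a random subsample of $n=N^{\frac12+\delta}$ records, and then making one Fisher scoring update with the score from all $N$. His theorem is that the result is first-order efficient, whether the information matrix comes from the full data or from the subsample. I give a proof that uses only calculus, elementary moment inequalities and, in its last line, the central limit theorem.

The argument is as follows.
\begin{enumerate}
\item Every average of observed or expected information that we need, evaluated anywhere within $r$ of the true parameter, is within $O_p(r+n^{-1/2})$ of one fixed matrix.
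\item The error after the update is an efficient term, plus a difference of two such averages multiplied by the starting error. This product is $O_p(1/n)$.
\end{enumerate}

Section~\ref{theory} compares the argument with earlier ones. Section~\ref{example} gives the example concerning the assumptions; the proof does not depend on it. Section~\ref{discussion} notes some extensions. The theorem and its proof are in the Appendix, which can be read on its own.

\section{Theory and methods}
\label{theory}

Write $\beta_0$ for the true parameter, and $U_m(\beta)$ and $I_m(\beta)$ for the score and expected information on the subsample ($m=n$) or the full data ($m=N$). Lumley assumes that the second and third derivatives of the log likelihood have uniformly bounded second moments on a compact neighbourhood $K$ of $\beta_0$.

The efficiency of one step from a $\sqrt N$-consistent start is classical \citep{lecam}, and \citet{robinson} studied how fast iterates approach their target. For a start computed from a subsample, the shortest proofs I know are those of Lumley, who follows \citet{simpson}, and of \citet{km}. Lumley expands the score to second order, takes the rate of $\tilde\beta$ and the expansion of the full maximum likelihood estimator as known, and adds a second argument to replace $I_N$ by a multiple of $I_n$. Two further things are needed to complete the proof in his 2018 preprint. Moment bounds and the central limit theorem are used at data-dependent parameter values, which calls for a uniform bound. Also, $I_N$ stands in for the observed information, which it equals only for the canonical link.

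\citet{km}, who treat Markov sequences, use the integrated Hessian in place of a second-order expansion. I use the same standard identity. They obtain uniformity by assuming square-integrable envelopes for three derivatives and a Lipschitz information matrix, and they assume the rate of the starting estimator. \citet{jordan} and \citet{su} analyse the Newton step with a subsample Hessian, and the $O_p(1/n)$ error appears in their work. They too assume envelopes, in the form of random Lipschitz constants. An envelope condition bounds the expectation of a supremum, whereas Lumley's condition bounds only a supremum of expectations.

The key point here is that in a generalised linear model no such assumption is needed, and neither is a covering argument. A linear function on an $\ell_1$ ball has its extremes at a pair of opposite vertices. Every value that $X^T\beta$ takes on the ball is therefore taken on one coordinate axis through its centre. Along an axis, the variation of a function is at most the integral of its absolute derivative, and expectation commutes with that integral. Both facts are elementary and well known, though I have not seen them combined for this purpose. The resulting bound covers all the matrices in the problem at once. It removes the second-order expansion, the separate treatment of the two estimators, and the appeal to known rates and expansions for maximum likelihood.

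The moment assumption does not say which member of the model generates $Y$. I read it as uniform over $K$ in this respect too, although only two cases are used: derivatives at $\beta$, with $Y$ generated under $\beta_0$ or under $\beta$. For the canonical link the derivatives in question do not involve $Y$, so there is no ambiguity. For general links the theorem would be false with moments under $\beta_0$ alone, as the next section shows.

\section{Example: are moments at the truth enough?}
\label{example}

A function $e^{-\phi}$ is the Laplace transform of a probability law on $[0,\infty)$ whenever $\phi(0)=0$ and $\phi'$ is completely monotone \citep[Section XIII.7]{feller}. Take $\phi(\lambda)=\int_0^1\lambda^a\,da$, and tilt this law with natural parameter $-e^{-s}$. The resulting exponential family has log likelihood
$$\ell=-Ye^{-s}+\int_0^1e^{-as}\,da .$$
The mean of $Ye^{-s}$ is $\int_0^1ae^{-as}\,da\le s^{-2}$. Its variance, which is the information for $s$, is $\int_0^1a(1-a)e^{-as}\,da$. For $s\ge1$ this lies between $cs^{-2}$ and $s^{-2}$, with $c>0$ a constant.

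Let $\beta$ be scalar, with $\beta_0=1$ and $K=[\frac12,\frac32]$, and let $X=4^k$ with probability $2^{-k}$, for $k\ge1$. Put $L_1=1$, $L_{k+1}=e^{L_k}$, and
$$s(4^k\beta)=L_k^3+e^{L_k(\beta-1)},\qquad \beta\in K.$$
The intervals $4^kK$ are disjoint and $s$ increases from each to the next. So $s$ extends to a smooth function with positive derivative, and defines a link.

For an observation with $X=4^k$, write $L=L_k$ and $z=e^{L(\beta-1)}$. For $1\le q\le3$, $\partial_\beta^q\ell$ is $L^q$ times a fixed linear combination of the terms $z^i\partial_s^i\ell$, $1\le i\le q$. Since $|\partial_s^i\ell|\le Ye^{-s}+i!\,s^{-i-1}$ and $s=L^3+z$,
$$\sup_{\beta\in K}|\partial_\beta^q\ell|\le C\,(1+L^3e^{-L^3}Y)$$
for an absolute constant $C$. Under $\beta_0$ we have $s=L^3+1$, so the second moment of the right side is bounded uniformly in $k$. The moment assumption thus holds under $\beta_0$, even with an envelope.

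The parts of the Appendix that involve only observed information now apply. They show that a consistent root $\tilde\beta$ exists, that $\sqrt n(\tilde\beta-1)$ has a non-degenerate Normal limit, and that $U_N(\tilde\beta)=O_p(Nn^{-1/2})$. In particular, the event $n^{-1/2}\le\tilde\beta-1\le\frac12$ has positive limiting probability.

With probability tending to one the subsample contains an observation with $k\ge\frac12\log_2n$, and for large $N$ this forces $L\ge N$. On the event just described, that observation has $z\ge e^{\sqrt L}\ge L^3$ at $\tilde\beta$. It therefore contributes at least $c(Lz/s)^2\ge cN^2/4$ to both $I_n(\tilde\beta)$ and $I_N(\tilde\beta)$, and either scoring step has length $O_p(N^{-1}n^{-1/2})$. So, with probability bounded away from zero, both one-step estimators exceed $\beta_0+\frac12n^{-1/2}$. For $\delta<\frac12$ they are not even $\sqrt N$-consistent.

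\section{Discussion}
\label{discussion}

The proof needs only $n/\sqrt N\to\infty$. If records are selected by independent coin tosses, as in a database query, the subsample size is random. The argument is unchanged after conditioning on the selected indices, because the constant in \eqref{uniform} does not depend on them.

The starting value need not maximise a likelihood. If $\tilde\beta-\beta_0=O_p(r)$ with $r\to0$, then \eqref{close} and \eqref{error} give a remainder of order $(r+n^{-1/2})(r+N^{-1/2})$. Any start with error $o_p(N^{-1/4})$ therefore leads to an efficient estimator, however it depends on the data. This is the more general claim made in Section~2 of \citet{lumley}.

The reduction to coordinate axes does rely on there being one linear predictor per observation. Models with several would need a different proof of \eqref{uniform}, after which the rest would be the same.

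\appendix
\section{Theorem and proof}

Let the data be $N$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has a law that does not depend on $\beta$. Choose the subsample independently of the data. Up to a term free of $\beta$, one observation has log likelihood $Y\theta-b(\theta)$, where $\theta$ is a three times continuously differentiable function of $X^T\beta$ with values in the interior of the natural parameter space. A dispersion parameter would cancel from the updates, so I set it to 1.

Regard $\mu=b'(\theta)$, $w=\theta'$ and $v=w\mu'$ as functions of $X^T\beta$, and note that $\mu'=w\operatorname{var}_\beta(Y\mid X)$. The score, observed information and expected information for one observation are
$$u(\beta)=w(Y-\mu)X,\qquad H(\beta)=\{v-w'(Y-\mu)\}XX^T,\qquad J(\beta)=vXX^T,$$
so that $J=E_\beta[H\mid X]=E_\beta[uu^T\mid X]$. A bar and a subscript $m\in\{n,N\}$ denote an average over the subsample or the full data; thus $U_m=m\bar u_m$ and $I_m=m\bar J_m$. Write $\partial_j=\partial/\partial\beta_j$ and $E=E_{\beta_0}$.

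Assume that the entries of $H(\beta)$ and $\partial_jH(\beta)$ have second moments, under $\beta_0$ and under $\beta$, that are bounded for $\beta$ in a compact neighbourhood $K$ of $\beta_0$. As is implicit in \citet{lumley}, $\I=EJ(\beta_0)$ is nonsingular, and a maximum likelihood estimator means a consistent root of the score equation. The remark after the proof shows that one exists.

\begin{theorem}[Lumley]
Take $0<\delta\le\frac12$ and $n=\lceil N^{\frac12+\delta}\rceil$. Let $\tilde\beta$ and $\hat\beta_{\mathrm{MLE}}$ be maximum likelihood estimators from the subsample and the full data. Then each of
$$\hat\beta_{\mathrm{full}}=\tilde\beta+I_N(\tilde\beta)^{-1}U_N(\tilde\beta),\qquad
\hat\beta=\tilde\beta+\Big\{\frac NnI_n(\tilde\beta)\Big\}^{-1}U_N(\tilde\beta)$$
and $\hat\beta_{\mathrm{MLE}}$ equals
$$\beta_0+\I^{-1}\bar u_N(\beta_0)+O_p(1/n).$$
Hence both one-step estimators are first-order efficient: they differ from $\hat\beta_{\mathrm{MLE}}$ by $o_p(N^{-1/2})$, and $\sqrt N$ times their error converges in distribution to $\mathcal N(0,\I^{-1})$.
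\end{theorem}

\paragraph{Proof:} \emph{The inequality.} Let $F$ be an entry of $H$ or $J$. Then $EF(\beta_0)^2<\infty$, and $E|\partial_jF(\beta)|$ is bounded on $K$. For $H$ this is assumed. For $J$ it follows by the Jensen and Cauchy--Schwarz inequalities from $J=E_\beta[H\mid X]$, from $E_\beta u_j^2=E_\beta H_{jj}$, and from the Bartlett identity
$$\partial_jJ=E_\beta[\partial_jH\mid X]+E_\beta[u_jH\mid X].$$
(The three terms are $X_jXX^T$ multiplied by $v'$, $v'+w'\mu'$ and $-w'\mu'$.)

Let $B_r=\{\beta:\|\beta-\beta_0\|_1\le r\}$ be contained in $K$. Given an observation, choose $j$ to maximise $|X_j|$, and let $e_j$ be the $j$th unit vector. Any $\beta\in B_r$ has $|X^T(\beta-\beta_0)|\le r|X_j|$, so it gives the same linear predictor, and the same $F$, as $\beta_0+te_j$ for some $|t|\le r$. Therefore
$$\sup_{\beta\in B_r}|F(\beta)-F(\beta_0)|\le\sum_{j=1}^p\int_{-r}^r|\partial_jF(\beta_0+te_j)|\,dt .$$
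The right side has expectation $O(r)$, and $\bar F_m(\beta_0)$ has standard deviation $O(m^{-1/2})$. Averaging over observations gives
\begin{equation}\label{uniform}
E\sup_{\beta\in B_r}|\bar F_m(\beta)-EF(\beta_0)|\le C(r+m^{-1/2}),
\end{equation}
with $C$ independent of $r$ and $m$. Here $EF(\beta_0)$ is the corresponding entry of $\I$.

\medskip\noindent
\emph{The identity.} Put $d=\tilde\beta-\beta_0$. With probability tending to one the segment from $\beta_0$ to $\tilde\beta$ lies in $K$, and integrating along it gives
\begin{equation}\label{identity}
\bar u_m(\tilde\beta)=\bar u_m(\beta_0)-A_md,\qquad A_m=\int_0^1\bar H_m(\beta_0+td)\,dt .
\end{equation}
Also $\bar u_m(\beta_0)=O_p(m^{-1/2})$, since it has mean zero and variance $\I/m$.

The one-step estimators are $\tilde\beta+G^{-1}\bar u_N(\tilde\beta)$, with $G=\bar J_N(\tilde\beta)$ or $G=\bar J_n(\tilde\beta)$. If $d=O_p(r)$ for a non-random sequence $r\to0$, then \eqref{uniform} at a large multiple of $r$, together with Markov's inequality, shows that
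\begin{equation}\label{close}
A_n,\ A_N\text{ and }G\text{ all equal }\I+O_p(r+n^{-1/2}).
\end{equation}
Consistency provides some such $r$, so $A_n\to\I$ in probability. As $\bar u_n(\tilde\beta)=0$, \eqref{identity} with $m=n$ gives $d=A_n^{-1}\bar u_n(\beta_0)=O_p(n^{-1/2})$. We may therefore take $r=n^{-1/2}$ in \eqref{close}, and \eqref{identity} with $m=N$ gives
\begin{align}
\tilde\beta+G^{-1}\bar u_N(\tilde\beta)-\beta_0
&=G^{-1}\bar u_N(\beta_0)+G^{-1}(G-A_N)d\label{error}\\
&=\I^{-1}\bar u_N(\beta_0)+O_p(n^{-1/2}N^{-1/2})+O_p(n^{-1}).\notag
\end{align}
This is the stated expansion for both one-step estimators. The expansion for $\hat\beta_{\mathrm{MLE}}$ is the case $n=N$, in which the step is zero and the remainder is $O_p(1/N)$. Finally, $1/n=o(N^{-1/2})$, and the central limit theorem applies to $\bar u_N(\beta_0)$. \qed

\paragraph{Remarks.} The proof applies equally to the Newton--Raphson step, with $G=\bar H_m(\tilde\beta)$. In that case the bound on $\partial_jJ$ is not used, so moments under $\beta_0$ suffice for every link.

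Inequality \eqref{uniform} also supplies a consistent root. Take $r=m^{-1/4}$. With probability tending to one, the eigenvalues of $\bar H_m$ exceed a fixed $\kappa>0$ throughout $B_r$. On the boundary of $B_r$, the average log likelihood minus its value at $\beta_0$ is then at most $r\|\bar u_m(\beta_0)\|_\infty-\kappa r^2/(2p)$, which is negative with probability tending to one. So there is a strict local maximum inside $B_r$. When the log likelihood is concave, as it is for the canonical link, this is the unique global maximum.

\end{document}
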